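# Minimax Rates for Learning Graphs in Functional Regression using Graph-induced Operator-valued Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph-induced operator-valued kernel predicts an output function from $p$ input functions through a weighted graph on the inputs. When the graph and the regression map are learned from the same $m$ samples, and the regularization error decays as $\lambda^\eta$, Saha & Balamurugan (2024) bound the generalization error by $O(m^{-\eta/(8(1+\eta))})$. In this work, we determine the minimax rate of this problem. For graphs with at most $s$ edges it is
$$m^{-\eta/(1+\eta)}+\min\Big\{\frac{p+s}{m},\ \Big(\frac pm\Big)^{2/3},\ 1\Big\},$$
up to logarithmic factors in the second term only. The regularized estimator attains this rate after clipping, and clipping is unnecessary when the regularization parameter exceeds a threshold of order $p/m$, up to logarithms. Thus, although a graph has order $p^2$ weights, a sample size nearly linear in $p$ suffices without any sparsity assumption. We assume no bound on the inputs, edge weights or bandwidths. The exponent $2/3$ is due to the Laplacian structure: the rate fails for general positive semi-definite matrices.

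## 1 Introduction

Many-to-one functional regression asks for a map $F$ from $p$ input functions to one output function. For instance, the inputs may be temperature curves at $p$ weather stations, and the output a regional dew-point curve. Saha & Balamurugan (2024) encode the interactions among the inputs by a graph Laplacian $L$ and a non-negative diagonal matrix $D$. They place $L+D$ in the exponent of a Gaussian operator-valued kernel (OVK) and learn it together with $F$.

Their main guarantee, Theorem 6.3 and its consequence (101), is a generalization error of order $m^{-\eta/(8(1+\eta))}$, with unspecified dependence on $p$. General results on learning kernels suggest a further cost proportional to the number of kernel parameters, which is of order $p^2$. We show that both the exponent and the parameter count can be improved, and we identify the optimal rate.

**Contributions:**

- We prove an oracle inequality in which learning the kernel has the additive cost $\min\{(p+s)/m,(p/m)^{2/3}\}$, up to logarithms. This cost does not depend on the regularization parameter (Theorem 6.1).
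- For fixed $p$, we improve the rate of the estimator analyzed by Saha & Balamurugan (2024) to $m^{-\eta/(1+\eta)}$, with no logarithmic loss.
- We prove a matching lower bound for every estimator and all $m,p,s$ (Theorem 6.2).

The main tool is Proposition 5.5. On a sample, every graph-induced kernel matrix is dominated by a matrix built from a sparse graph, after multiplication on both sides by a diagonal matrix. The diagonal factors have metric entropy of order $p/\epsilon$, up to logarithms.

## 2 Paper Organization

Section 3 reviews earlier work and Section 4 fixes notation. Section 5 describes the kernel class on a finite sample. Section 6 states and proves the upper and lower bounds, and Section 7 concludes. Two longer proofs are in Appendix A.

## 3 Related Work

**Functional Regression**: OVKs for functional responses were developed by Kadri et al. (2016). Rates for a fixed kernel appear in (Caponnetto & De Vito, 2007; Steinwart et al., 2009), the latter for clipped estimators. The exponent $\eta/(1+\eta)$ is the usual one for a single kernel without assumptions on eigenvalue decay. Our concern is the additional cost of learning the kernel.

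**Learning the Kernel**: The analysis in (Saha & Balamurugan, 2024) follows Ying & Zhou (2007) and Micchelli et al. (2016). Ying & Campbell (2009) use Rademacher chaos and the pseudo-dimension of the kernel class. Srebro & Ben-David (2006) prove a classification bound in which the pseudo-dimension enters additively, and our Lemma 5.2 follows their idea of covering kernel matrices. Huang et al. (2025) study ridge regression with a learned linear map of the inputs, with a bound that grows with the number of entries of the map. The graph-induced class has pseudo-dimension of order $p^2$, so parameter counting needs $m\gg p^2$.

**Graph Sparsification**: We use the spectral sparsifiers of Batson et al. (2012). Andoni et al. (2016) introduced sketches that preserve any one value of a Laplacian form with high probability. Jambulapati & Sidford (2018) reduced their size to $\widetilde O(p/\epsilon)$ for polynomially bounded weights. Lemma 5.1 adapts their method, which keeps the degrees and samples the edges of expanders, to functional inputs and arbitrary weights. It also uses expander decomposition and contraction of heavy edges, as in (Spielman & Teng, 2011). The new step is the transfer from quadratic forms to whole reproducing kernel Hilbert spaces (RKHSs).

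## 4 Notations

Let $\mathcal X=(L^2([0,1]))^p$, $\mathcal Y=L^2([0,1])$ and $[n]=\{1,\dots,n\}$. Throughout, $m\ge2$, $0\le s\le\binom p2$ and $\ell=\log(3mp)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

For a positive semi-definite $p\times p$ matrix $A$, put
$$q_A(x)=\sum_{u,v}A_{uv}\langle x_u,x_v\rangle,\qquad k_A(x,x')=e^{-q_A(x-x')}.$$
Then $\sqrt{q_A}$ is a Hilbertian seminorm and $k_A$ is a positive semi-definite kernel. We write $\preceq$ for the semi-definite order and $G[U]$ for the principal submatrix of $G$ indexed by $U$. For a subset $S$ of $\mathbb R^n$ or $\mathcal Y^n$, $\mathcal N(S,\epsilon)$ is its covering number in the norm $\max_i\|a_i\|$.

## 5 Structure of Graph-induced Operator-valued Kernels

Let $\mathcal A_s$ consist of the matrices $L+D$, where $L$ is the Laplacian of a non-negatively weighted graph on $[p]$ with at most $s$ edges and $D$ is diagonal and non-negative. Write $\mathcal A=\mathcal A_{\binom p2}$.

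**Definition 5.1 (Graph-induced OVK).** For $A\in\mathcal A$ and $\theta>0$, let
$$K_{A,\theta}(x,x')=k_A(x,x')\,T_\theta,\qquad (T_\theta y)(t)=\int_0^1e^{-\theta|t-t'|}y(t')\,dt'.$$
Let $\mathcal K_s=\{K_{A,\theta}:A\in\mathcal A_s,\ \theta>0\}$. The RKHS of $K$ is $\mathcal H_K$, with norm $\|\cdot\|_K$.

For $s=\binom p2$ this is the class (86) of Saha & Balamurugan (2024), with their bandwidth $\gamma$ absorbed into $A$. Adding a vertex $0$ with $x_0=0$ and edge weights $w_{0v}=D_{vv}$ gives
$$q_A(x)=\sum_{0\le u<v\le p}w_{uv}\|x_u-x_v\|^2 .$$
We call this graph on $p+1$ vertices the *grounded graph* of $A$. It has at most $p^2$ edges.

### 5.1 Preliminary Estimates

The first lemma is the source of the exponent $2/3$.

**Lemma 5.1.** Let $\zeta^{(1)},\dots,\zeta^{(n)}\in\mathcal X$ and $S_1=\{(q_A(\zeta^{(i)}))_{i\in[n]}:A\in\mathcal A\}\cap[0,1]^n$. For $0<\epsilon\le1$,
$$\log\mathcal N(S_1,\epsilon)\le C\,\frac p\epsilon\,\log^5\frac{3np}{\epsilon}.$$

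*Proof.* See Appendix A.1. ∎

Now fix $n\in\{m,2m\}$ and points $x^{(1)},\dots,x^{(n)}\in\mathcal X$. Let $G_A=[k_A(x^{(i)},x^{(j)})]_{i,j}$. The *pattern* of $A$ is the entrywise integer part $\lfloor n^2G_A\rfloor$.

**Lemma 5.2.** Matrices whose grounded graphs have at most $k$ edges produce at most $e^{Ck\ell}$ patterns. If $A$ and $A_0$ have the same pattern, then $G_A\preceq G_{A_0}+I$.

*Proof.* It suffices to consider $p^{2k}$ supports. On each support, the pattern is determined by at most $n^4$ affine inequalities in the weights, namely $q_A(x^{(i)}-x^{(j)})\le\log(n^2/t)$ for $t\in[n^2]$. By the VC bound for a $k$-dimensional linear space and Sauer's lemma, these have at most $(n^4+1)^k$ truth assignments. For the second claim, the entries of $G_A-G_{A_0}$ are at most $n^{-2}$ in absolute value. ∎

The next lemma is the classical network decomposition; see (Linial & Saks, 1993).

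**Lemma 5.3.** The vertices of any graph on $[n]$ can be partitioned into clusters, each with a centre and a colour $t\in\{1,2,\dots\}$, such that:

1. each vertex is within graph distance $\log_2n$ of its centre;
2. no edge joins distinct clusters of the same colour;
3. at most $2^{1-t}n$ vertices have colour $t$.

*Proof.* In round $t$, let $V$ initially contain all uncoloured vertices. Pick $i\in V$, and let $B_r$ be the ball of radius $r$ about $i$ in the whole graph. Take the least $r\ge0$ with $|B_{r+1}\cap V|\le2|B_r\cap V|$, so that $2^r\le n$. Make $B_r\cap V$ a cluster of colour $t$ with centre $i$, and remove $B_{r+1}$ from $V$. Repeat until $V$ is empty. Each round colours at least half of the uncoloured vertices. ∎

**Lemma 5.4.** We have $\operatorname{tr}T_\theta=1$. If $\theta\le n$, then $T_\theta\preceq3T_{2^j}$ for some integer $0\le j\le\lceil\log_2n\rceil$. For $K=K_{A,\theta}$ and $F\in\mathcal H_K$,
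$$\|F(x)\|^2\le\min\{1,2/\theta\}\,\|F\|_K^2. \tag{1}$$

*Proof.* Mercer's theorem gives the trace. Schur's test gives $\|T_\theta\|\le\min\{1,2/\theta\}$, and hence (1).

The spectral density of $e^{-\theta|t|}$ is $\theta/(\pi(\theta^2+\omega^2))$. Comparing densities gives $T_\theta\preceq2T_{\theta'}$ whenever $\theta\le\theta'\le2\theta$, which settles $\theta\ge1$. For $\theta<1$, the function $3e^{-t}-e^{-\theta t}$ is positive, decreasing and convex on $[0,1]$. Continue it along its tangent at $1$ until it reaches zero, and by zero afterwards. Its even extension is positive definite by Pólya's criterion, so $T_\theta\preceq3T_1$. ∎

### 5.2 Dominating the Kernel Matrices

**Definition 5.2 (Cell).** A *cell* is a pair $(\mathbf M,S)$, where $S\subseteq[0,1]^n$ and $\mathbf M$ is a positive semi-definite operator on $\mathcal Y^n$ with $\operatorname{tr}\mathbf M\le144n$ and $\max_i\operatorname{tr}\mathbf M_{ii}\le C\ell^2$. It *captures* $(K,F)$ if there are $a\in S$ and $f\in\mathcal Y^n$ with
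$$F(x^{(i)})=e^{a_i}(\mathbf M^{1/2}f)_i\quad(i\in[n]),\qquad\|f\|_{\mathcal Y^n}\le\|F\|_K. \tag{2}$$

**Proposition 5.5.** There are two families of cells, each of which captures every $(K,F)$ with $K=K_{A,\theta}\in\mathcal K_s$, $\theta\le n$ and $F\in\mathcal H_K$.

1. The first has at most $e^{C(p+s)\ell}$ cells, all with $S=\{0\}$.
2. The second has at most $e^{Cp\ell^7}$ cells, all with
$$\log\mathcal N(S,\epsilon)\le Cp\ell^3\epsilon^{-1}\big(\ell+\log(1/\epsilon)\big)^5\qquad(0<\epsilon\le1). \tag{3}$$

*Proof.* It suffices to obtain
$$G_A\preceq EME,\qquad E=\operatorname{diag}(e^{a_i}),\quad a\in S, \tag{4}$$
with $(M,S)$ in a family of the stated size, $\operatorname{tr}M\le48n$ and $M_{ii}\le C\ell^2$. Indeed, the evaluation map $\mathrm{ev}:\mathcal H_K\to\mathcal Y^n$ satisfies $\mathrm{ev}\,\mathrm{ev}^*=G_A\otimes T_\theta$. Put $\mathbf M=3M\otimes T_{2^j}$, with $j$ from Lemma 5.4. By (4) and Douglas' factorization lemma, $(E^{-1}\otimes I)\,\mathrm{ev}=\mathbf M^{1/2}W$ for a contraction $W$. This is (2). There are at most $C\ell$ choices of $j$.

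For part 1, choose a representative $A_0$ of each pattern. Take $M=G_{A_0}+I$ and $a=0$, and apply Lemma 5.2 with $k=p+s$. We prove part 2 in three steps.

*Step 1: a sparse reference graph.* Let $Q=2(\log n)(\log_2n)^2$, so that $1\le Q\le C\ell^3$. Batson et al. (2012, Theorem 1.1) show the following for every $d>1$. A weighted graph on $p+1$ vertices with Laplacian $L'$ has a reweighted subgraph with at most $\lceil dp\rceil$ edges whose Laplacian lies between $L'$ and $\big(\frac{\sqrt d+1}{\sqrt d-1}\big)^2L'$.

Apply this to the grounded graph of $A$ with $\sqrt d=9Q$. We obtain $B\in\mathcal A$, with at most $Cp\ell^6$ grounded edges, such that
$$A\preceq B\preceq(1+1/Q)A.$$
By Lemma 5.2, such matrices $B$ have at most $e^{Cp\ell^7}$ patterns. We build one pair $(M,S)$ for each pattern, using a fixed representative $B_0$ of it.

*Step 2: the diagonal factor.* Join $i\ne j$ when their entry in the pattern is nonzero, that is, when $q_B(x^{(i)}-x^{(j)})\le2\log n$. Fix a partition of this graph as in Lemma 5.3. Let $c(i)$ be the centre of the cluster of $i$, and put $\zeta^{(i)}=x^{(i)}-x^{(c(i))}$. These objects depend only on the pattern.

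The triangle inequality gives $q_A(\zeta^{(i)})\le q_B(\zeta^{(i)})\le Q$. Hence
$$a_i:=q_B(\zeta^{(i)})-q_A(\zeta^{(i)})\in[0,1].$$
With $S_1$ from Lemma 5.1, the vector $a$ belongs to $S=(QS_1-QS_1)\cap[0,1]^n$. Since $\mathcal N(S,\epsilon)\le\mathcal N(S_1,\epsilon/(2Q))^2$, this set satisfies (3).

*Step 3: domination.* Consider a cluster $U$ with centre $c$. The kernel $k_{B-A}$ is positive semi-definite with unit diagonal. Its Schur complement
$$k_{B-A}(x,x')-k_{B-A}(x,x^{(c)})\,k_{B-A}(x^{(c)},x')$$
is therefore positive semi-definite. Multiply it by $k_A$ and use $k_B=k_Ak_{B-A}$. The Schur product theorem yields
$$G_A[U]\preceq E[U]\,G_B[U]\,E[U]. \tag{5}$$

Let $V_t$ be the set of indices of colour $t$, and let $\omega_t=t(t+1)$. Since $\sum_t1/\omega_t\le1$, the Cauchy–Schwarz inequality gives $G_A\preceq\bigoplus_t\omega_tG_A[V_t]$. If $i$ and $j$ lie in distinct clusters of one colour, then $q_A\ge q_B/2$ gives $(G_A)_{ij}\le1/n$. So the part of $G_A[V_t]$ outside the cluster blocks has norm at most $1$.

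Write $\omega_U$ for the weight of the colour of $U$. Using (5), Lemma 5.2 and $E^2\succeq I$, we get
$$G_A\preceq\bigoplus_U\omega_U\big(G_A[U]+I\big)\preceq EME,\qquad M:=\bigoplus_U\omega_U\big(G_{B_0}[U]+2I\big).$$
Finally, $\operatorname{tr}M\le3n\sum_{t\ge1}t(t+1)2^{1-t}=48n$. There are at most $1+\log_2n$ colours, so $M_{ii}\le C\ell^2$. ∎

## 6 Generalization Analysis

Let $z=\{(x^{(i)},y^{(i)})\}_{i\in[m]}$ be i.i.d. from a distribution $\mu$ under which $\|y\|\le\beta$ almost surely. Write $P$ and $P_m$ for the expectation and the sample mean. Put $\mathscr E(F)=P\|y-F(x)\|^2$ and $\mathscr E_z(F)=P_m\|y-F(x)\|^2$. The target function is $F^*(x)=\mathbb E[y\mid x]$, and $\mathscr E(F)-\mathscr E(F^*)=P\|F-F^*\|^2$.

The estimator $(K_z,F_z)$ minimizes
$$\mathscr E_z(F)+\lambda\|F\|_K^2\qquad\text{over }K\in\mathcal K_s,\ F\in\mathcal H_K.$$
For $s=\binom p2$ this is problem (52) of Saha & Balamurugan (2024). As the infimum need not be attained, we allow any measurable choice within $\beta^2/m$ of it. The regularization error is
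$$\mathcal R^*(\lambda)=\inf_{K\in\mathcal K_s}\ \inf_{F\in\mathcal H_K}\big\{\mathscr E(F)-\mathscr E(F^*)+\lambda\|F\|_K^2\big\}.$$
Let $\Pi$ be the projection of $\mathcal Y$ onto the ball of radius $\beta$. We call $\Pi F_z$ the *clipped* estimator.

### 6.1 Error Bounds

Define
$$\Gamma=\min\Big\{\frac{(p+s)\ell}{m},\ \Big(\frac{p\ell^8}{m}\Big)^{2/3},\ 1\Big\},\qquad\Psi(\lambda)=\mathcal R^*(\lambda)+\beta^2\Big(\frac1{m\lambda}+\Gamma\Big).$$

**Theorem 6.1 (Upper bound).** Let $\lambda>0$ and $\delta\in(0,1)$.

1. $\mathbb E\,\mathscr E(\Pi F_z)-\mathscr E(F^*)\le C\Psi(\lambda)$.
2. If $m\lambda\ge\log(3/\delta)$, then with confidence $1-\delta$,
$$\mathscr E(\Pi F_z)-\mathscr E(F^*)\le C\Big(\Psi(\lambda)+\frac{\beta^2\log(3/\delta)}m\Big).$$
3. If $m\lambda\ge p\ell^8+\log(3/\delta)$, then the bound of part 2 holds with confidence $1-\delta$ for $F_z$ itself.

For $\eta\in(0,1]$, let $\mathcal P_\eta$ be the set of distributions with $\|y\|\le\beta$ almost surely and $\mathcal R^*(\lambda)\le\beta^2\lambda^\eta$ for all $\lambda>0$.

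**Theorem 6.2 (Lower bound).** Every estimator $\widehat F$ based on $m$ samples satisfies
$$\sup_{\mu\in\mathcal P_\eta}\big\{\mathbb E\,\mathscr E(\widehat F)-\mathscr E(F^*)\big\}\ge c\beta^2\Big(m^{-\eta/(1+\eta)}+\min\Big\{\frac{p+s}m,\Big(\frac pm\Big)^{2/3},1\Big\}\Big).$$

The proofs occupy Sections 6.2 and 6.3. In them we rescale the outputs so that $\beta=1$. Suprema over $(K,F)$ may be restricted to a countable dense family of finite kernel expansions, so they are measurable.

### 6.2 Estimating Sample Error

We use two facts about Gaussian processes.

**(G1)** Let $g$ be standard Gaussian in $\mathbb R^m$. For a bounded family $v_\alpha\in\mathbb R^m$ and numbers $b_\alpha\ge0$,
$$\log\mathbb E\exp\sup_\alpha\big\{\langle g,v_\alpha\rangle-\tfrac12|v_\alpha|^2-b_\alpha\big\}\le\mathbb E\sup_\alpha\{\langle g,v_\alpha\rangle-b_\alpha\}.$$
For $b_\alpha=0$ this is due to Vitale (1996). In general, use the dual form of Talagrand's transport inequality (Bobkov & Götze, 1999), which states that $\mathbb E\exp\inf_w\{\Phi(w)+|g-w|^2/2\}\le\exp\mathbb E\Phi(g)$ for Lipschitz $\Phi$. Apply it to $\Phi(w)=\sup_\alpha\{\langle w,v_\alpha\rangle-b_\alpha\}$.

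**(G2)** Suppose two separable Gaussian processes have the same means and satisfy $\mathbb E(X_\alpha-X_{\alpha'})^2\le\mathbb E(Y_\alpha-Y_{\alpha'})^2$ for all $\alpha,\alpha'$. Then $\mathbb E\sup X_\alpha\le\mathbb E\sup Y_\alpha$. This is the non-centred Sudakov–Fernique inequality; see (Chatterjee, 2005, Theorem 1.2).

The next result holds simultaneously for all kernels and maps, so it applies to the output of any algorithm.

**Proposition 6.3.** Let $\tau=1/(144\pi)$ and
$$Z=\sup_{K\in\mathcal K_s,\,F\in\mathcal H_K}\Big\{\mathscr E(\Pi F)-\mathscr E(F^*)-2\big[\mathscr E_z(\Pi F)-\mathscr E_z(F^*)\big]-\lambda\|F\|_K^2\Big\}.$$
Then $\log\mathbb Ee^{\tau mZ}\le C(1/\lambda+m\Gamma)$.

*Proof.* Since $Z\le12$, we may assume $\Gamma<1$. Note that $m\Gamma\ge1$.

*Step 1: symmetrization.* We retain a negative quadratic term, as in the offset method of Liang et al. (2015). Put
$$h_F=\|y-\Pi F(x)\|^2-\|y-F^*(x)\|^2,\qquad\psi_F=2h_F-h_F^2/32.$$
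Then $|h_F|\le4$ and $|h_F|\le4\|\Pi F-F^*\|$, so $Ph_F^2\le16Ph_F$. Also $|\psi_F|\le3|h_F|$, and $\psi_F$ is a $9$-Lipschitz function of $\Pi F(x)$. Therefore
$$Ph_F-2P_mh_F\le(P-P_m)\psi_F-\tfrac1{32}(P+P_m)h_F^2\le(P-P_m)\psi_F-\tfrac1{288}(P+P_m)\psi_F^2.$$

Replace $P$ by an independent sample using Jensen's inequality, and exchange corresponding points of the two samples at random. Split the supremum between the two samples, giving each half of the penalty, and apply Cauchy–Schwarz. With Rademacher signs $\varepsilon_i$ and $\psi_{F,i}=\psi_F(x^{(i)},y^{(i)})$, this gives
$$\mathbb Ee^{\tau mZ}\le\mathbb E\exp\sup_{K,F}\Big\{2\tau\sum_i\varepsilon_i\psi_{F,i}-\frac\tau{144}\sum_i\psi_{F,i}^2-\tau m\lambda\|F\|_K^2\Big\}.$$
By Jensen's inequality, we may replace $\varepsilon_i$ by $\sqrt{\pi/2}\,g_i$. With $v_F=\tau\sqrt{2\pi}\,(\psi_{F,i})_{i\in[m]}$ we obtain
$$\mathbb Ee^{\tau mZ}\le\mathbb E\exp\sup_{K,F}\big\{\langle g,v_F\rangle-\tfrac12|v_F|^2-\tau m\lambda\|F\|_K^2\big\}. \tag{6}$$

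Condition on $z$. Then $v_{F,i}=\varphi_i(\Pi F(x^{(i)}))$, where each $\varphi_i$ is $1$-Lipschitz on the unit ball. Define the *width* of a class of pairs $(K,F)$ as
$$\mathbb E_g\sup\{\langle g,v_F\rangle-\tau m\lambda\|F\|_K^2\}.$$
If $N$ classes of width at most $W$ cover all pairs, then by (G1) the conditional expectation on the right of (6) is at most $Ne^W$.

*Step 2: large $\theta$.* For the class with $\theta>m$, inequality (1) gives $|v_F-v_0|\le\sqrt2\|F\|_K$, where $v_0$ corresponds to $F=0$. Its width is at most $\mathbb E|g|^2/(2\tau m\lambda)\le C/\lambda$.

*Step 3: the width of a cell.* Take a cell $(\mathbf M,S)$ for the $m$ inputs and a subset $S'\subseteq S$. For fixed $y$, the map $t\mapsto\Pi(e^ty)$ is $1$-Lipschitz on $\mathbb R$, however large $\|y\|$ is. So the vector $v(a,f)$ obtained from (2) satisfies
$$|v(a,f)-v(a',f')|^2\le2|a-a'|^2+2e^2\|\mathbf M^{1/2}(f-f')\|^2.$$
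Let $\Xi$ be a centred Gaussian element of $\mathcal Y^m$ with covariance $\mathbf M$, independent of $g$. Apply (G2) with the comparison process
$$\sqrt2\langle g,a\rangle+\sqrt2\,e\langle\Xi,f\rangle-\tau m\lambda\|f\|^2.$$
Maximizing over $f$ shows that the pairs captured with $a\in S'$ have width at most
$$\sqrt2\,\mathbb E\sup_{a\in S'}\langle g,a\rangle+\frac{e^2\operatorname{tr}\mathbf M}{2\tau m\lambda}\le\sqrt2\,\mathbb E\sup_{a\in S'}\langle g,a\rangle+\frac C\lambda. \tag{7}$$

*Step 4: counting.* The first family of Proposition 5.5 gives $\log N+W\le C((p+s)\ell+1/\lambda)$.

For the second family, put $\Delta=p\ell^8$. We only need the case $\Delta\le m$. Let $\epsilon=(\Delta/m)^{1/3}$, and divide each $S$ into $\mathcal N(S,\epsilon)$ parts $S'$, each contained in a ball of radius $\epsilon$. Since $\log(1/\epsilon)\le\ell$, the total number of classes satisfies $\log N\le C\Delta/\epsilon$. Dudley's entropy bound and (3) give
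$$\mathbb E\sup_{a\in S'}\langle g,a\rangle\le C\sqrt m\int_0^\epsilon\sqrt{\log\mathcal N(S,r)}\,dr\le C\sqrt{m\Delta\epsilon}.$$
Both $\Delta/\epsilon$ and $\sqrt{m\Delta\epsilon}$ equal $m(\Delta/m)^{2/3}$. Together with (7), this gives $\log N+W\le C(m(\Delta/m)^{2/3}+1/\lambda)$. The better of the two families proves the claim. ∎

To remove clipping, we control the overshoot $r_F(x)=\|F(x)-\Pi F(x)\|=(\|F(x)\|-1)_+$.

**Lemma 6.4.** Fix $R>0$. With confidence $1-\delta$, all $K\in\mathcal K_s$ and $F\in\mathcal H_K$ with $\|F\|_K\le R$ satisfy
$$Pr_F^2\le144P_mr_F^2+CR^2\,\frac{p\ell^8+\log(1/\delta)}m.$$

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 6.1.* Choose a deterministic pair $(K_0,F_0)$ with
$$\rho:=\mathscr E(F_0)-\mathscr E(F^*)+\lambda\|F_0\|_{K_0}^2\le\mathcal R^*(\lambda)+1/m.$$
Put $h=\|y-F_0(x)\|^2-\|y-F^*(x)\|^2$. Projection onto a convex set containing $y$ gives $\|y-F\|^2\ge\|y-\Pi F\|^2+r_F^2$. The definitions of $Z$ and $F_z$ therefore imply
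$$\big[\mathscr E(\Pi F_z)-\mathscr E(F^*)\big]+\lambda\|F_z\|_{K_z}^2+2P_mr_{F_z}^2\le Z+2P_mh+2\lambda\|F_0\|_{K_0}^2+\frac2m. \tag{8}$$
The three terms on the left are non-negative. Proposition 6.3 and Jensen's inequality give $\mathbb EZ\le C(1/(m\lambda)+\Gamma)$. Taking expectations in (8) proves part 1.

For part 2, let $b=3+\sqrt{\rho/\lambda}$. By (1), $|h|\le b\|F_0-F^*\|\le b^2$, so $Ph^2\le b^2Ph$. Bernstein's inequality and $m\lambda\ge\log(3/\delta)$ give, with confidence $1-\delta/3$,
$$P_mh\le2Ph+Cb^2\frac{\log(3/\delta)}m\le C\Big(\rho+\frac{\log(3/\delta)}m\Big).$$
Apply also Markov's inequality to $e^{\tau mZ}$. With confidence $1-2\delta/3$, the left side of (8) is at most the deterministic quantity $\Psi'=C(\Psi(\lambda)+\log(3/\delta)/m)$. This proves part 2.

On the same event, $\|F_z\|_{K_z}^2\le\Psi'/\lambda$ and $P_mr_{F_z}^2\le\Psi'$. Apply Lemma 6.4 with $R^2=\Psi'/\lambda$ and $\delta/3$. Under the hypothesis of part 3, it gives $Pr_{F_z}^2\le C\Psi'$. Part 3 follows from $\|F_z-F^*\|^2\le2\|\Pi F_z-F^*\|^2+2r_{F_z}^2$. ∎

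### 6.3 Lower Bounds

*Proof of Theorem 6.2.* Let $y_0$ be a leading unit eigenvector of $T_1$. Its eigenvalue is at least $\langle1,T_11\rangle=2/e>1/2$. Hence, for a finite expansion $\phi=\sum_j\alpha_jk_A(\cdot,x^{(j)})$,
$$\|\phi\,y_0\|_{K_{A,1}}^2\le2\alpha^\top G_A\alpha. \tag{9}$$

We use Assouad's method. Let $x$ be uniform on $N\le m$ distinct points $x^{(j)}$. For $\sigma\in\{0,1\}^N$, let $y\in\{\pm y_0\}$ have conditional mean $(b+\kappa\sigma_j)y_0$ at $x^{(j)}$, where
$$0\le b<b+\kappa\le\tfrac12,\qquad\kappa^2\le\frac N{16m}. \tag{10}$$
If one coordinate of $\sigma$ is changed, the Kullback–Leibler divergence between the laws of the sample is at most $\frac mN\cdot\frac43\kappa^2\le\frac1{12}$. So every test of that coordinate has average error probability at least $1/4$. Rounding $\widehat F(x^{(j)})$ to the nearer of its two possible targets is such a test, and each mistake costs at least $\kappa^2/(4N)$. Thus the generalization error, averaged over $\sigma$, is at least $\kappa^2/16$.

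We now give three such families inside $\mathcal P_\eta$, each with $\kappa^2\ge cN/m$.

*A fixed kernel.* Let $N=\lfloor m^{1/(1+\eta)}\rfloor$, $b=0$ and $\kappa^2=N/(16m)$. Take any $N$ distinct points and $A=\gamma I$, with $\gamma$ so large that $G_A\succeq I/2$. By (9), $F^*$ has an interpolant of squared norm at most $4N\kappa^2$. Comparing with this interpolant and with zero gives
$$\mathcal R^*(\lambda)\le\kappa^2\min\{1,4N\lambda\}\le\kappa^2(4N\lambda)^\eta\le\lambda^\eta.$$
This yields the lower bound $cm^{-\eta/(1+\eta)}$.

For the other two families, put $\alpha=\frac13\sqrt{N/m}$. We construct $A_\sigma\in\mathcal A_s$ with $q_{A_\sigma}(x^{(j)})=1-\alpha\sigma_j$, and take $F^*=\frac12k_{A_\sigma}(\cdot,0)y_0$. Then $b=1/(2e)$ and $\kappa=(e^\alpha-1)/(2e)\in[\alpha/(2e),\alpha/2]$, so (10) holds. By (9), $\mathcal R^*(\lambda)\le\min\{1,\lambda\}\le\lambda^\eta$. Let $e_u\in\mathcal X$ have the constant function $1$ in position $u$ and zero elsewhere.

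*Unknown diagonal.* Let $N=\min\{p,m\}$ and $x^{(j)}=e_j$. Take $A_\sigma=I-\alpha\operatorname{diag}(\sigma_1,\dots,\sigma_N,0,\dots,0)$. This gives the lower bound $c\min\{p/m,1\}$, which suffices for the second term if $s<p$ or $p>m$.

*Unknown edges.* Suppose $s\ge p$ and $p\le m$. Let $N=\min\{s,\lfloor p^{2/3}m^{1/3}\rfloor\}$, so that $p\le N\le m$. Choose a graph on $[p]$ with $N$ edges whose degrees differ by at most one. Its maximum degree is at most $3N/p$. Assign the point $(e_u+e_v)/\sqrt2$ to the edge $uv$.

Let $W_\sigma$ be the adjacency matrix of the subgraph selected by $\sigma$, and put $A_\sigma=I-\alpha W_\sigma$. The quadratic form has the required values. Moreover, $A_\sigma$ is $\alpha$ times the Laplacian of this subgraph plus a diagonal matrix with entries at least
$$1-3\alpha N/p=1-N^{3/2}/(p\sqrt m)\ge0.$$
So $A_\sigma\in\mathcal A_s$. Finally, $N/m\ge\frac14\min\{(p+s)/m,(p/m)^{2/3}\}$. ∎

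### 6.4 Learning Rates with Graph-induced Operator-valued Kernels

Take $\lambda=m^{-1/(1+\eta)}$ in Theorem 6.1. For every $\mu\in\mathcal P_\eta$,
$$\mathbb E\,\mathscr E(\Pi F_z)-\mathscr E(F^*)\le C\beta^2\big(m^{-\eta/(1+\eta)}+\Gamma\big). \tag{11}$$
This matches Theorem 6.2 up to a constant in the first term and a factor $C\ell^{16/3}$ in the second. Part 3 gives the corresponding high-probability bound without clipping once $m^{\eta/(1+\eta)}\ge p\ell^8+\log(3/\delta)$. For fixed $p$ and $\delta$, the unclipped estimator thus has rate $m^{-\eta/(1+\eta)}$.

With no restriction on the edges and $p\le m$, the minimax rate is
$$m^{-\eta/(1+\eta)}+(p/m)^{2/3}$$
up to logarithms. Indeed, $p^2/m<(p/m)^{2/3}$ forces $p^4<m$, and then the first term dominates both. An edge budget lowers the graph term only when the permitted average degree is below about $(m/p)^{1/3}$.

**Remark 6.5.** Bound (11) fails if $\mathcal A$ is enlarged to all positive semi-definite matrices. Take $\eta=1$ and $m=p^3$, so that (11) is $\widetilde O(m^{-4/9})$. In the last construction above, use all $N=\binom p2$ edges and $A_\sigma=I-\frac\alpha2W$, where $W$ has zero diagonal and $W_{uv}=2\sigma_{uv}-1$. Then (10) still holds, with $\kappa^2\ge c/p$. A random symmetric sign matrix has norm at most $3\sqrt p$ with probability $1-o(1)$, and in that case $A_\sigma\succeq0$. After predictions are projected onto the segment between their two possible targets, the remaining $\sigma$ contribute $o(\kappa^2)$ to the average error. For large $p$, the minimax error of the enlarged class is therefore at least $cm^{-1/3}$.

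## 7 Conclusion

We have determined the minimax generalization error of functional regression with a learned graph-induced OVK, jointly in the number of samples, inputs and edges. It is the sum of the rate for one kernel and a graph term that never exceeds $(p/m)^{2/3}$, up to logarithms. The exact logarithmic factor in the graph term remains open. Like the result it improves, Theorem 6.1 concerns global minimizers of the regularized empirical error. It does not show that alternating minimization finds one.

## A Appendix

### A.1 Entropy of Laplacian Forms

We prove Lemma 5.1. Fix $A\in\mathcal A$ with $q_A(\zeta^{(i)})\le1$ for all $i$, and work with its grounded graph. For a weighted graph $H$ on a subset of $\{0,\dots,p\}$, write $q_H$ for its Laplacian form. Put
$$\Lambda=\log\frac{3np}\epsilon,\qquad\xi=\frac\epsilon{12},\qquad b=\frac{4p^3}{\xi^2},\qquad\phi=\frac1{4\log_2(p+1)}.$$

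*Step 1: separating the scales of the weights.* For $j\in\mathbb Z$, let $\mathcal C_j$ be the partition of the vertices into the components formed by edges of weight at least $b^j$. Let $\pi_j(u)$ be the smallest vertex in the $\mathcal C_{j+2}$-class of $u$. Form a graph $H_j$ by moving each edge $uv$ with $b^j\le w_{uv}<b^{j+1}$ to $\pi_j(u)\pi_j(v)$. Discard loops and isolated vertices, and merge parallel edges by adding their weights.

Cauchy–Schwarz along a path of at most $p$ heavy edges gives $\|x_u-x_{\pi_j(u)}\|^2\le pb^{-j-2}q_A(x)$. So moving an edge changes the vector $\sqrt{w_{uv}}(x_u-x_v)$ by a vector of squared norm at most $4pb^{-1}q_A(x)$. Summing over at most $p^2$ edges and using the triangle inequality, we get
$$\Big|\Big(\sum_jq_{H_j}(x)\Big)^{1/2}-q_A(x)^{1/2}\Big|\le\xi\,q_A(x)^{1/2}.$$
In particular,
$$\Big|\sum_jq_{H_j}(\zeta^{(i)})-q_A(\zeta^{(i)})\Big|\le3\xi=\epsilon/4. \tag{12}$$

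Each vertex of $H_j$ represents a $\mathcal C_{j+2}$-class that shares its $\mathcal C_j$-class with another one. So $H_j$ has at most $2(|\mathcal C_{j+2}|-|\mathcal C_j|)$ vertices. By telescoping, these numbers sum to at most $4p$.

*Step 2: expander decomposition.* The volume of a vertex set is the sum of its weighted degrees. Start from $H_j$. While some component has a cut of weight less than $\phi$ times the volume of each side, delete the edges of that cut.

Charge the deleted weight to the side with fewer vertices, each vertex paying at most $\phi$ times its initial degree. A vertex pays at most $\log_2(p+1)$ times, so at most half of the total weight is deleted. Call the remaining components with at least one edge *pieces*. Repeat the procedure on the graph of deleted edges.

The total weight of $H_j$ is less than $p^2b^{j+1}$, and each edge weighs at least $b^j$. Hence $\lceil\log_2(p^2b)\rceil$ rounds exhaust its edges. Collecting the pieces $H$ over all $j$, we have $\sum_Hq_H=\sum_jq_{H_j}$. Their vertex counts sum to at most
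$$\bar p:=4p\lceil\log_2(p^2b)\rceil\le Cp\Lambda.$$

Each piece has conductance at least $\phi$. Consider a piece with $h$ vertices, weights $w_{uv}$, degrees $d_u$ and volume $V$. Let $\bar x=\sum_ud_ux_u/V$. Cheeger's inequality, applied in each coordinate of an orthonormal basis of $L^2([0,1])$, gives
$$\sum_ud_u\|x_u-\bar x\|^2\le2\phi^{-2}q_H(x).$$

We replace $\bar x$ by a centre with a discrete description. Let $n_u=\lfloor2hd_u/V\rfloor$. Then $\sum_un_u\ge h$, so $\nu_u:=n_u/\sum_vn_v\le2d_u/V$. Put $\hat x_u=x_u-\sum_v\nu_vx_v$. By Jensen's inequality,
$$\sum_ud_u\|\hat x_u\|^2=\sum_ud_u\|x_u-\bar x\|^2+V\Big\|\sum_v\nu_v(x_v-\bar x)\Big\|^2\le6\phi^{-2}q_H(x). \tag{13}$$
Since $q_H$ is invariant under a common translation of all $x_u$,
$$q_H(x)=\sum_ud_u\|\hat x_u\|^2-2\sum_{u<v}w_{uv}\langle\hat x_u,\hat x_v\rangle. \tag{14}$$

*Step 3: rounding.* Let $k=48\phi^{-2}\epsilon^{-1}\sqrt{\log(8n)}$. Keep the first sum in (14). In the second, round each $w_{uv}$ at random to one of the two neighbouring integer multiples of $\sqrt{d_ud_v}/k$, preserving its mean. Do this independently over all edges and pieces.

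The expected number of nonzero rounded weights in a piece is at most
$$k\sum_{u<v}\frac{w_{uv}}{\sqrt{d_ud_v}}\le\frac k2\sum_{u<v}w_{uv}\Big(\frac1{d_u}+\frac1{d_v}\Big)=\frac{kh}2.$$
So with probability at least $1/2$, at most $k\bar p$ weights survive in total.

At $x=\zeta^{(i)}$, the total rounding error is a sum of independent centred variables. Their ranges have lengths at most $2k^{-1}\sqrt{d_ud_v}\|\hat x_u\|\|\hat x_v\|$. By (12), $\sum_Hq_H(x)\le2$. So by (13), the squared lengths sum to at most
$$\frac2{k^2}\sum_H\big(6\phi^{-2}q_H(x)\big)^2\le\frac{288}{k^2\phi^4}.$$
By Hoeffding's inequality, the error exceeds $\epsilon/4$ in absolute value with probability at most $2\exp(-\epsilon^2k^2\phi^4/2304)=1/(4n)$.

Consequently some rounding has at most $k\bar p$ surviving weights and error at most $\epsilon/4$ at all $n$ points. By (12), its vector of values is within $\epsilon/2$ of $(q_A(\zeta^{(i)}))_i$ in every coordinate.

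*Step 4: counting.* The rounded vector lies in $[-2,2]^n$. It also lies in the span of at most $(k+1)\bar p$ vectors of the form $(\langle\hat\zeta^{(i)}_u,\hat\zeta^{(i)}_v\rangle)_{i\in[n]}$, where $u=v$ is allowed.

This span is determined by two lists: the triples (piece, $u$, $n_u$), and the surviving triples (piece, $u$, $v$). The lists have lengths at most $\bar p$ and $k\bar p$, and all entries are integers in $[0,2\bar p]$. As $A$ varies, there are therefore at most $(2\bar p+2)^{3(k+1)\bar p}$ spans.

By the volumetric bound, the intersection of each span with $[-2,2]^n$ is covered by $(1+8/\epsilon)^{(k+1)\bar p}$ balls of radius $\epsilon/2$. Since $k\le C\Lambda^{5/2}/\epsilon$, we conclude that
$$\log\mathcal N(S_1,\epsilon)\le Ck\bar p\Lambda\le Cp\Lambda^{9/2}/\epsilon.\qquad∎$$

### A.2 Controlling the Overshoot

We prove Lemma 6.4 by applying a margin covering argument, as in (Bartlett, 1998), at several levels. Put $t_j=2^{-j}R$ and $J=\lfloor\frac12\log_2m\rfloor$. Then $R/\sqrt m\le t_J<2R/\sqrt m$.

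*Step 1: covering.* Fix $2m$ input points and $1\le j\le J$. We cover the vectors of values of all $F$ with $\|F\|_K\le R$ at radius $t_j$. If $\theta>2m$, then (1) shows that the zero vector suffices.

Otherwise use the second family of Proposition 5.5 with $n=2m$. In (2) we have $\|(\mathbf M^{1/2}f)_i\|\le\|F(x^{(i)})\|\le R$. It is therefore enough to approximate $a$ within $t_j/(2eR)$ by a point of $[0,1]^{2m}$, and $\mathbf M^{1/2}f$ within $t_j/(2e)$. By (3), the first approximation needs at most $\exp(Cp\ell^82^j)$ points.

For the second, let $\Xi$ be centred Gaussian with covariance $\mathbf M$. The dual Sudakov inequality (Ledoux & Talagrand, 1991, Section 3.3) states that
$$\log\mathcal N\big(\{\mathbf M^{1/2}f:\|f\|\le R\},t\big)\le CR^2t^{-2}\big(\mathbb E\max_i\|\Xi_i\|\big)^2.$$
Gaussian concentration and $\operatorname{tr}\mathbf M_{ii}\le C\ell^2$ give $\mathbb E\max_i\|\Xi_i\|\le C\ell^{3/2}$. Including the choice of the cell, we obtain a cover of size at most
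$$N_j=\exp\big(C(p\ell^82^j+\ell^34^j)\big).$$

*Step 2: one level.* Let $U_F=\mathbf 1\{r_F>3t_j\}$ and $V_F=\mathbf 1\{r_F>t_j\}$. If $(y_i)_i$ is a centre of the cover that approximates $F$, then $\mathbf 1\{\|y_i\|>1+2t_j\}$ lies between $U_F$ and $V_F$ at each of the $2m$ points.

Introduce an independent second sample by Jensen's inequality, and exchange corresponding points at random. For a fixed centre, each pair of points contributes to the exponential moment below a factor $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2$. None of these exceeds $1$. Summing over centres gives
$$\mathbb E\exp\Big(\frac m2\sup_{K,F}(PU_F-3P_mV_F)\Big)\le N_j.$$
By Markov's inequality and a union bound, with confidence $1-\delta$, all admissible $F$ and all $1\le j\le J$ satisfy
$$P(r_F>3t_j)\le3P_m(r_F>t_j)+\frac2m\log\frac{2^jN_j}\delta. \tag{15}$$

*Step 3: summing over levels.* Every $r\in[0,R]$ satisfies
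$$r^2\le9t_J^2+36\sum_{j=1}^Jt_j^2\,\mathbf 1\{r>3t_j\},\qquad\sum_{j=1}^Jt_j^2\,\mathbf 1\{r>t_j\}\le\tfrac43r^2.$$
Since $r_F\le R$ by (1), combining these with (15) yields
$$Pr_F^2\le144P_mr_F^2+\frac{CR^2}m\Big(1+\sum_{j=1}^J4^{-j}\big(p\ell^82^j+\ell^34^j+j+\log(1/\delta)\big)\Big).$$
As $J\le C\ell$, the last bracket is at most $C(p\ell^8+\log(1/\delta))$. ∎
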